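# HOW NEARLY CAN INDEPENDENT POINTS HAVE A UNIFORMLY DISTRIBUTED SHAPE?

Claude

*Autonomous unpublished manuscript*

1. Introduction
2. The volume measure as a gaussian mixture
3. Differentiation of gaussian shape-measures
4. The construction of a nearly optimal generator
5. A lower bound for all generators
6. The exceptional case $m=3$

**ABSTRACT**

In the plane, $k$ independent isotropic gaussian points have a shape distributed according to riemannian volume. We determine how much of this survives in $\mathbb R^m$, for $m\ge3$ and $k\ge\max(m+1,6)$, when the common law of the points may be any diffuse law. No such law induces the volume measure on the shape-space $\Sigma_m^k$. Up to absolute constant factors, the infimum of the errors in total variation is $(m/k)^2$ when $m\ge4$, but $k^{-3/2}$ when $m=3$. Suitable non-isotropic gaussian laws attain these orders, whereas the isotropic law has an error of order $\min(1,m^2/k)$.

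## 1. Introduction

Let $\Sigma_m^k$ be the space of shapes of labelled $k$-ads in $\mathbb R^m$ introduced by Kendall [6]. By a *generator* we mean any probability law $\mu$ on $\mathbb R^m$ without atoms, and we write $\mu_*^k$ for the law of the shape of $k$ IID points drawn from it. Let $\gamma$ be the isotropic gaussian generator, and let $\tilde\omega^k$ be the normalised riemannian volume on the regular part of $\Sigma_m^k$.

Theorem 3 of [6] says that $\gamma_*^k=\tilde\omega^k$ when $m=2$. Kendall notes that this equality fails for $m\ge3$, and he asks in general which measures on $\Sigma_m^k$ are induced by some generator [6, Section 4, question (4)]. Could another generator, perhaps depending on $k$, restore the planar theorem? To measure how nearly this can be done, put
$$\delta(m,k)=\inf_\mu\|\mu_*^k-\tilde\omega^k\|,\qquad \|P-Q\|=\sup_{|F|\le1}\Big|\int F\,dP-\int F\,dQ\Big|.$$
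We shall prove that, for $m\ge3$ and $k\ge\max(m+1,6)$,
$$\delta(m,k)\asymp\begin{cases}k^{-3/2}&(m=3),\\ (m/k)^2&(m\ge4),\end{cases}\qquad\quad \|\gamma_*^k-\tilde\omega^k\|\asymp\min(1,m^2/k).\tag{1}$$
Here $\asymp$ means that the ratio lies between two positive absolute constants. In this range, therefore, the volume measure is never induced by a generator. It can be approached by induced measures if and only if $k/m\to\infty$, although the isotropic generator succeeds only if $k/m^2\to\infty$. We do not find the best constants, and our lower bounds for $\delta$ do not cover $(m,k)=(3,4),(3,5),(4,5)$.

The riemannian geometry of $\Sigma_m^k$ is worked out in [7, 8], and the density (2) below is a known consequence of it. Small's work, reported in [6], concerns chiefly the uniqueness of a generator. In [12] he treats existence on the line, when a consistent family of measures for all $k$ is prescribed. I know of no earlier estimate of $\delta(m,k)$. The nearest result in spirit is the dimensional threshold for the distance between Wishart and gaussian matrices [3], but there both laws are given in advance.

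The gaussian integral with which Section 2 begins is adapted from Osipov, Sommers & Życzkowski [11], who used it for Bures measures. The idea of matching moments, used in Section 4, is familiar in statistics (see [9]). The difficulty here is to carry it out uniformly in the dimension.

Throughout, $m\ge3$, $n=k-1\ge m$, and
$$\varepsilon=m/n.$$
The letters $c,C$ and the symbol $O$ refer to positive absolute constants, while $C_p$ depends only on $p$. We write $|\cdot|$ for the euclidean norm of a vector or tensor, $\|\cdot\|_p$ for an $L^p$ norm, sd for standard deviation, and $p_j(x)=\sum_i x_i^j$.

## 2. The volume measure as a gaussian mixture

As in [6], we remove the centroid orthogonally and represent a $k$-ad by an $m\times n$ matrix $W$ with columns $z_1,\dots,z_n$. If the points are IID $N(0,V)$, then so are these columns.

Let $\lambda_i^2$ be the eigenvalues of $WW'$. In a corresponding eigenbasis, a skew-symmetric matrix $A$ satisfies $|AW|^2=\sum_{i<j}(\lambda_i^2+\lambda_j^2)A_{ij}^2$. Thus the $\mathrm{SO}(m)$-orbit of a pre-shape of full rank has volume proportional to $\prod_{i<j}(\lambda_i^2+\lambda_j^2)^{1/2}$. The projection to shape is a riemannian submersion at such points, and $\gamma_*^k$ is the image of the uniform law on pre-shapes. Hence
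$$\frac{d\tilde\omega^k}{d\gamma_*^k}\ \propto\ \prod_{i<j}(\lambda_i^2+\lambda_j^2)^{-1/2}\ \propto\ \int e^{-|AW|^2/2}\,dA.\tag{2}$$
This function is homogeneous in $W$. Consequently $W$ has shape-law $\tilde\omega^k$ if $(A,W)$ has density proportional to $\exp\{-\frac12\operatorname{Tr}W'(I+A'A)W\}$. Given $A$, the columns are then IID $N(0,(I+A'A)^{-1})$, and $A$ has density proportional to $\det(I+A'A)^{-n/2}$.

Write $m=2r+\chi$, where $\chi=0$ or $1$. Let $\pm ia_j$ be the non-zero eigenvalues of $A$, and put $a_j=\tan\theta_j$. Weyl's jacobian is $\prod_{i<j}(a_i^2-a_j^2)^2\prod a_j^{2\chi}$, so the density on $0<\theta_1<\dots<\theta_r<\pi/2$ is proportional to
$$\prod_{i<j}\sin^2(\theta_j-\theta_i)\sin^2(\theta_j+\theta_i)\ \prod_j\sin^{2\chi}\theta_j\,\cos^{2(n-m+1)}\theta_j.\tag{3}$$
In particular the densities above are integrable. Putting $u_j=\sin^2\theta_j$ and forgetting the order, we obtain

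**THEOREM 1.** *Let $m\ge3$ and $k\ge m+1$, and let $(u_1,\dots,u_r)\in(0,1)^r$ have density proportional to*
$$\prod_{i<j}(u_i-u_j)^2\prod_jw(u_j),\qquad w(u)=u^{\chi-1/2}(1-u)^{n-m+1/2}.\tag{4}$$
*Let $v_1\le\dots\le v_m$ consist of the numbers $1-u_j$, each taken twice, together with $1$ if $m$ is odd. Then $k$ points which are IID $N(0,\operatorname{diag}v)$ given $v$ have shape-law $\tilde\omega^k$.*

The same construction for $m=2$ gives $v_1=v_2$, and so recovers the planar theorem. For $m\ge3$ we need to know the size of the anisotropy and of its fluctuations.

Put $S=n\sum u_j-m(m-1)/4$. Integration by parts in (4) gives
$$\mathbb E\sum_ju_j(1-u_j)\,\partial\phi/\partial u_j=\mathbb E(\phi S)\tag{5}$$
for smooth bounded $\phi$ for which the sum on the left is bounded. Taking $\phi=1$ and $\phi=S$, and writing $\bar v=m^{-1}\sum v_i$, we find
$$\mathbb ES=0,\qquad \mathbb ES^2\le m^2/4,\qquad \mathbb Eu_1\le\varepsilon/2,\qquad\mathbb E\bar v\ge1/2.\tag{6}$$

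Given $u_2,\dots,u_r$, the variable $u_1$ has density $Q^2w/Z$, where $Q(u)=\prod_{j\ge2}(u-u_j)$. For every $y\ge0$, the average of $\log|u-y|$ over $\varepsilon/4\le u\le\varepsilon/2$ is at least $\log(c(\varepsilon+y))$. On that interval $w\ge ce^{-m}\varepsilon^{\chi-1/2}$. Jensen's inequality therefore gives
$$Z\ge c^m\varepsilon^{\chi+1/2}\prod_{j\ge2}(\varepsilon+u_j)^2.\tag{7}$$
If $n\ge2m$, it follows that the density of $u_1/\varepsilon$ at $t\ge1$ is at most $(Cte^{-t/2})^m$. A union bound now shows that
$$\eta=\varepsilon+4\max u_j\quad\text{satisfies}\quad\|\eta\|_p\le C_p\varepsilon\qquad(1\le p<\infty),\tag{8}$$
and this is trivial when $n<2m$.

We next use a consequence of [1, 2]. If a density $e^{-U}$ on a convex domain has $U''\ge\lambda I$, then $\|\phi-\mathbb E\phi\|_p\le C_p\lambda^{-1/2}\|\nabla\phi\|_p$ for locally Lipschitz $\phi$ and $p\ge2$. Since $-\log\sin$ and $-\log\cos$ have second derivatives at least $1$, this applies to (3), and to its restriction to any convex set, with
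$$\lambda=4(r-1)+2\chi+2(n-m+1)=2n-2.$$
With $\phi=\bar v$ and $p=12$ it gives $\operatorname{pr}(\bar v<1/4)\le Cn^{-6}$.

We normalise the variances by setting
$$x_i=\frac{v_i-\bar v}{\max(\bar v,1/4)},\qquad X=\operatorname{diag}x.$$
Then $\sum x_i=0$, $-1<x_i\le4$ and $|x_i|\le\eta$. Let $\omega$ be the shape-law of $k$ points which are IID $N(0,I+X)$ given $x$. As $I+X$ is proportional to $\operatorname{diag}v$ when $\bar v\ge1/4$, we have
$$\|\omega-\tilde\omega^k\|\le Cn^{-6}.\tag{9}$$
The map $v\mapsto x$ is $C$-Lipschitz, and the map $\theta\mapsto v$ has derivative $O(\eta^{1/2})$. Thus, with gradients taken within the hyperplane $\sum x_i=0$,
$$\|\phi(x)-\mathbb E\phi(x)\|_p\le C_pn^{-1/2}\big\|\eta^{1/2}|\nabla\phi(x)|\big\|_p\qquad(p\ge2).\tag{10}$$

When $m$ is fixed and $n\to\infty$, dominated convergence shows that $\sqrt{2n}\,A$ tends in law to a skew-symmetric matrix $G$ with independent $N(0,1)$ entries above the diagonal. Let $B=G'G$, and let $B_0$ be its trace-free part. Then $2nx$ tends in law to the spectrum of $-B_0$, and by (8) all moments converge. With $d=m(m-1)$, Wick's formula gives
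$$\mathbb E\operatorname{Tr}B=d,\qquad\mathbb E\operatorname{Tr}B^2=(2m-1)d,\qquad\mathbb E\operatorname{Tr}B^3=5d(d+1).$$
Also $\mathbb E(P\operatorname{Tr}B)=(d+4j)\mathbb EP$ for a homogeneous polynomial $P$ of degree $j$ in $B$. Hence
$$\begin{aligned}(2n)^2\,\mathbb Ep_2(x)&\to(m-1)(m^2-4),\\(2n)^3\,\mathbb Ep_3(x)&\to-(m-1)(m^2-4)(m^2-16)/m.\end{aligned}\tag{11}$$

Finally we need the uniform lower estimate
$$\Lambda=m^{-2}\,\mathbb E\sum_{i,j}v_iv_j(v_i-v_j)^2\ge c\varepsilon^2.\tag{12}$$
For each $m<20$, the ratio $\Lambda/\varepsilon^2$ is positive for all $n$ and has a positive limit, by the convergence just described. Suppose then that $m\ge20$. Non-negativity of relative entropy gives
$$\mathbb E(\log Q(u_1)^2\mid u_2,\dots,u_r)\ge\log\Big(Z\Big/\int_0^1w\Big).$$
Here $\int_0^1w\le C(n-m+1)^{-\chi-1/2}\le C\varepsilon^{\chi+1/2}$. By (7) and symmetry, $\mathbb E\log(|u_1-u_2|/\varepsilon)\ge-C$. The positive part of this logarithm has bounded mean, by (6). So there is an absolute $c_0>0$ with $\operatorname{pr}(|u_1-u_2|<c_0\varepsilon)\le1/40$.

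Now $m^{-2}\mathbb E\sum v_iv_j\ge1/4$, and at most a fraction $4/m\le1/5$ of the pairs $(i,j)$ fail to come from two different $u$'s. Thus $\Lambda\ge c_0^2\varepsilon^2/40$, which proves (12).

Apply (5) to $\phi=\sum v_i^2/\bar v^2-m$. The left-hand side is
$$m^2\,\mathbb E\frac{\sum_{i,j}v_iv_j(v_i-v_j)^2}{(\sum v_i)^3}\ge m\Lambda,$$
so that $\operatorname{sd}\phi\ge2\Lambda$ by (6). The quantities $\phi$ and $|x|^2$ are $O(m^2)$, and agree except with probability $O(n^{-6})$. Also $|x|^2\ge(2m)^{-1}\sum_{i,j}(v_i-v_j)^2$. We conclude that, for some absolute $n_0$,
$$\mathbb E|x|^2\asymp m\varepsilon^2,\qquad\text{and}\qquad\operatorname{sd}|x|^2\ge c\varepsilon^2\ \text{ if }n\ge n_0.\tag{13}$$

## 3. Differentiation of gaussian shape-measures

Let $\Phi$ be a measurable function, of at most polynomial growth, of $N\le n$ IID $N(0,V)$ vectors, and put $g(V)=\mathbb E_V\Phi$. We first show that, for $V\ge\frac12I$,
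$$|\nabla^qg(V)|^2\le4^q\,q!\,(N/2)_q\ \mathbb E_V\Phi^2,\tag{14}$$
where $(a)_q=a(a+1)\cdots(a+q-1)$. The substitution $H\mapsto V^{-1/2}HV^{-1/2}$ for increments has norm at most $2$. It therefore suffices to treat $V=I$, without the factor $4^q$.

The likelihood ratios $L_H$ of $I+H$ to $I$ satisfy
$$\mathbb E_I(L_HL_K)=\det(I-HK)^{-N/2}=\exp\Big\{\frac N2\sum_{j\ge1}\frac{\operatorname{Tr}[(HK)^j]}{j}\Big\}$$
for small symmetric $H,K$. The part of degree $q$ in each matrix is a positive combination of products of traces, with total weight $(N/2)_q/q!$. Each product has the form $\langle H^{\otimes q},\pi K^{\otimes q}\rangle$, where $\pi$ permutes the $2q$ indices and so is an isometry.

Write the Taylor series as $L_H=\sum\ell_q(H^{\otimes q})$, with $\ell_q$ a linear map from symmetric tensors into $L^2$. The preceding remarks show that $\ell_q$ has squared operator norm at most $(N/2)_q/q!$. Since $\nabla^qg(I)=q!\,\ell_q^*\Phi$, we have (14).

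From now on let $\Phi$ be invariant under a common rotation of the vectors, so that $g$ depends only on the eigenvalues of $V$. All derivatives will be evaluated at diagonal matrices $V=I+\operatorname{diag}x$, where for the present $x$ is a free variable. Let $\partial_i$ and $\partial_{ij}$ denote differentiation in the directions $E_{ii}$ and $E_{ij}+E_{ji}$. For a list $J=(i_1,\dots,i_q)$ of distinct indices put
$$D_J=\partial_{i_1}\quad(q=1),\qquad D_J=\tfrac12\partial_{i_1i_2}\partial_{i_2i_3}\cdots\partial_{i_qi_1}\quad(q\ge2).$$
When the $x_i$ are distinct we have
$$D_Jg=\sum_{i\in J}\frac{\partial_ig}{\prod_{j\in J,\,j\ne i}(x_i-x_j)}.\tag{15}$$
For $q=2$ this is the usual second-order perturbation formula (cf. [10]). For $q\ge3$, insert off-diagonal entries $t_1,\dots,t_q$ round the cycle. Modulo the squares $t_l^2$, the characteristic polynomial of the $J$-block changes by $-2t_1\cdots t_q$. Its $i$-th root therefore moves by $2t_1\cdots t_q/\prod_{j\ne i}(x_i-x_j)$, and (15) follows.

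Thus $D_Jg$ is the divided difference of the values $\partial_ig$ at the nodes $x_i$ $(i\in J)$. Only orthogonal invariance in the $J$-block was used. So (15) also holds with $g$ replaced by $D_{J'}g$, if $J'$ is disjoint from $J$.

Let $\phi=g$ and let $\mathcal K$ be the set of all indices, or let $\phi=D_{J'}g$ and let $\mathcal K$ be the complement of $J'$. Newton's interpolation formula, averaged over the orderings of $\mathcal K$, gives for every vector $h$
$$\sum_{i\in\mathcal K}h_i\partial_i\phi=\sum_{q=1}^{|\mathcal K|}\ \operatorname*{av}_{i_1,\dots,i_q\in\mathcal K}\Big[\sum_{i\in\mathcal K}h_i\prod_{l<q}(x_i-x_{i_l})\Big]D_{i_1\dots i_q}\phi.\tag{16}$$
Here and below, av denotes an average over *distinct* indices. By continuity (16) holds even when some $x_i$ coincide.

The terms of (16) are small on average. Let $\mathcal D$ be an operator of one of the forms $D_J$, or $D_JD_{J'}$ with $J,J'$ disjoint and $|J'|\le3$, or $\partial_iD_J$ with $i\in J$ and $|J|=2$ or $3$. Suppose that it has order $q$ and involves $p$ distinct indices.

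Up to a factor $C^q$, the square $(\mathcal Dg)^2$ occurs at least $q!/4$ times in the sum $|\nabla^qg|^2$. A given operator arises from at most $Cq$ choices of the indices, and there are $m!/(m-p)!\ge(m/e)^p$ choices in all. Finally $(N/2)_q\le(3n)^q$, as $q\le m+1$. Hence (14) yields
$$\{\operatorname{av}(\mathcal Dg)^2\}^{1/2}\le C^qn^{q/2}m^{-p/2}(\mathbb E_V\Phi^2)^{1/2}\qquad(\max|x_i|\le\tfrac12).\tag{17}$$

In particular, the gradient within $\sum x_i=0$ has squared length $(2m)^{-1}\sum_{i\ne j}(x_i-x_j)^2(D_{ij}g)^2$, so that
$$|\nabla g|\le Cnm^{-1/2}\max|x_i|\ (\mathbb E_V\Phi^2)^{1/2}\qquad(\max|x_i|\le\tfrac12).\tag{18}$$

## 4. The construction of a nearly optimal generator

We return to the random $x$ of Section 2, which we wish to replace by a fixed vector $y$. We may assume that $\varepsilon$ is smaller than any given absolute constant, since otherwise the upper bounds in (1) are trivial. We require
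$$p_1(y)=0,\qquad p_2(y)=\mathbb Ep_2(x),\qquad\sum|y_i-\mathbb Ex_i|\le C\varepsilon,\tag{19}$$
and, when $m\ge4$, also
$$p_3(y)=\mathbb Ep_3(x).\tag{20}$$
Recall that, on the non-zero vectors in $\mathbb R^b$ with zero sum $(b\ge3)$, the ratio $p_3/p_2^{3/2}$ fills the interval $[-\kappa_b,\kappa_b]$, where
$$\kappa_b=(b-2)/\sqrt{b(b-1)}.$$

Suppose first that $m$ is large, and put $\bar x=\mathbb Ex$. By (8) and (10), $|\bar x_i|\le C\varepsilon$ and
$$\|a\cdot(x-\bar x)\|_p\le C_p|a|\,\varepsilon m^{-1/2}\qquad(a\in\mathbb R^m).\tag{21}$$
So the deficits $\Delta_j=\mathbb Ep_j(x)-p_j(\bar x)$ satisfy $0\le\Delta_2\le C\varepsilon^2$ and $|\Delta_3|\le C\varepsilon^3$. By (13), $p_2(\bar x)\ge cm\varepsilon^2$.

Averaging over subsets, we can therefore find $b$ coordinates of $\bar x$ whose sum of squares about their mean $a_0$ is at least $cb\varepsilon^2$. We alter only these. We keep their mean, add $\Delta_2$ to their centred sum of squares, and add $\Delta_3-3a_0\Delta_2$ to their centred sum of cubes. The ratio $p_3/p_2^{3/2}$ demanded of the centred values is $O(b^{-1/2})$, so this is possible when $b$ is a sufficiently large absolute constant. We thus have (19) and (20) for all $m\ge m_0$, say.

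For $m<m_0$, the last condition in (19) follows from the second, and (11) gives
$$\frac{(\mathbb Ep_3(x))^2}{\kappa_m^2(\mathbb Ep_2(x))^3}\to\frac{(m^2-16)^2}{m(m-2)^2(m^2-4)}.\tag{22}$$
The limit is less than $1$ when $m\ge4$, and so $y$ exists for small $\varepsilon$. When $m=3$ the limit is $49/15$, and we impose (19) alone.

Put $h=x-y$ and $x(s)=y+sh$ for $0\le s\le1$. There is a random variable $\rho$, with $\|\rho\|_p\le C_p\varepsilon$, such that
$$|h|\le\rho,\qquad|x_i(s)|\le\rho,\qquad\Big|\sum_ih_ix_i(s)^j\Big|\le\rho^{j+1}\quad(j\ge1).\tag{23}$$
To see this, let $\eta_0=C\varepsilon$ bound the $|y_i|$, and put
$$R=\sum_{j\ge1}(2\eta_0)^{-j}\Big|\sum_ih_iy_i^j\Big|.$$
By (19) and (21), both $R$ and $|h|$ have $L^p$ norm at most $C_p\varepsilon$. Also $|\sum h_i(x_i(s)^j-y_i^j)|\le j(\eta+\eta_0)^{j-1}|h|^2$. Thus $\rho=4(\eta+\eta_0+|h|+R)$ will do.

We write $t=\rho\,\varepsilon^{-1/2}$, so that $\mathbb Et^p\le C_p\varepsilon^{p/2}$. Let $F$ be a function on $\Sigma_m^k$ with $|F|\le1$, and let $g(x)$ be its mean under the generator $N(0,I+\operatorname{diag}x)$. Suppose for the moment that $m\ge4$ and $t\le c_1$, a small absolute constant. A dot will denote $d/ds$, and inside the calculation $x_i$ stands for $x_i(s)$.

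In (16) with $\phi=g$ the first term vanishes. By (23) the bracket in the $q$-th term is at most $\rho(2\rho)^{q-1}$ in modulus, and so by (17) that term is at most $(Ct)^q$. Writing out the terms $q=2,3$, we get
$$\dot g=\tfrac12\alpha\,\dot p_2+\tfrac13\beta\,\dot p_3+O(t^4),\tag{24}$$
where
$$\alpha=\operatorname{av}D_{ij}g-2\operatorname{av}x_iD_{ijl}g=O(\varepsilon^{-1}),\qquad\beta=\operatorname{av}D_{ijl}g=O(\varepsilon^{-3/2}).$$

We must show that $\alpha$ and $\beta$ are nearly constant along the segment. For $|J|=2$ or $3$, apply (16) to $\phi=D_Jg$ on the complement of $J$. The brackets are now at most $4\rho(2\rho)^{q-1}$, and the first is $-\sum_{i\in J}h_i$. Thus (17) gives
$$\frac d{ds}D_Jg=\sum_{i\in J}h_i\operatorname*{av}_{l\notin J}(\partial_i-\partial_l)D_Jg+e_J,\qquad\operatorname{av}|e_J|\le Ct^2\varepsilon^{-|J|/2}.\tag{25}$$
The root-mean-square of the $h_i$ is at most $\rho m^{-1/2}$. By Cauchy's inequality and (17), the sum displayed in (25) has average modulus $O(t\varepsilon^{-|J|/2})$. It follows that
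$$\dot\beta=O(t\varepsilon^{-3/2}),\qquad\frac d{ds}\operatorname{av}x_iD_{ijl}g=\operatorname{av}h_iD_{ijl}g+O(t^2\varepsilon^{-1}).\tag{26}$$

For $\alpha$ we need a cancellation. Let $i,j,l,a$ be distinct. The rule for divided differences gives $D_{ij}g=D_{ja}g+(x_i-x_a)D_{ija}g$ at all diagonal matrices. On applying $\partial_i-\partial_l$ we obtain
$$(\partial_i-\partial_l)D_{ij}g=D_{ija}g+(x_i-x_l)D_{il}D_{ja}g+(x_i-x_a)(\partial_i-\partial_l)D_{ija}g.$$
Multiply by $h_i$ and average. By (17) the last two terms contribute $O(\rho^2m^{-1/2}n^2m^{-3/2})=O(t^2\varepsilon^{-1})$. So (25) gives
$$\frac d{ds}\operatorname{av}D_{ij}g=2\operatorname{av}h_iD_{ija}g+O(t^2\varepsilon^{-1}),$$
and comparison with (26) shows that $\dot\alpha=O(t^2\varepsilon^{-1})$.

Since $\dot p_2=O(\rho^2)$ and $\dot p_3=O(\rho^3)$, we may replace $\alpha,\beta$ in (24) by their values $\alpha_0,\beta_0$ at $y$. These values are not random. Integration gives
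$$g(x)-g(y)=\tfrac12\alpha_0\{p_2(x)-p_2(y)\}+\tfrac13\beta_0\{p_3(x)-p_3(y)\}+O(t^4).\tag{27}$$
This is also true when $t>c_1$, because the left-hand side is bounded and the two explicit terms are $O(t^2)$ and $O(t^3)$. Taking expectations and using (19) and (20), we find $\mathbb Eg(x)-g(y)=O(\varepsilon^2)$, uniformly in $F$.

When $m=3$ we stop one term earlier. We have $\dot g=\frac12\dot p_2\operatorname{av}D_{ij}g+O(t^3)$, and (25) with $|J|=2$ shows that $\operatorname{av}D_{ij}g$ varies by $O(t\varepsilon^{-1})$. Thus $g(x)-g(y)$ is a non-random multiple of $p_2(x)-p_2(y)$, plus $O(t^3)$. Its expectation is $O(\varepsilon^{3/2})$. In view of (9) we have proved

**THEOREM 2.** *For $m\ge3$ and $k\ge m+1$ there is a non-singular gaussian generator $\mu$, depending on $m$ and $k$, such that $\|\mu_*^k-\tilde\omega^k\|$ is at most $C(m/k)^2$ if $m\ge4$, and at most $Ck^{-3/2}$ if $m=3$.*

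## 5. A lower bound for all generators

Under any generator, disjoint groups of vertices have independent shapes. Under $\omega$ they are correlated through $x$. Let $N=\lfloor k/2\rfloor-1$, and let $F$ be a function of the shape of an $(N+1)$-ad with $|F|\le K$. Evaluating $F$ on two disjoint groups and comparing the covariances under the two laws, we get
$$\operatorname{var}\mathbb E(F\mid x)\le3K^2\|\mu_*^k-\omega\|\qquad\text{for every }\mu.\tag{28}$$
We shall find such an $F$, with $K$ absolute, for which the left-hand side is at least $c\varepsilon^2$.

To control a truncation we need the following estimate. If $z_1,\dots,z_N$ are IID $N(0,I+X)$ given $x$, and $\Phi$ is a rotation-invariant function as in Section 3, then
$$\operatorname{sd}\mathbb E(\Phi\mid x)\le C\varepsilon\|\Phi\|_3.\tag{29}$$
Indeed, the event $\Omega=\{\eta\le\frac12\}$ is convex in the coordinates $\theta$, and $\operatorname{pr}(\Omega^c)\le C\varepsilon^6$. If $\operatorname{pr}(\Omega)<\frac12$, then $\varepsilon\ge c$ and (29) is trivial. Otherwise put $g=\mathbb E(\Phi\mid x)$ and $g_0=\mathbb E(g\mid\Omega)$. The inequality (10) for the law conditioned on $\Omega$, together with (18) and (8), gives
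$$\mathbb E\{(g-g_0)^2;\Omega\}\le C\varepsilon^{-1}\mathbb E(\eta^3\Phi^2)\le C\varepsilon^2\|\Phi\|_3^2.$$
By Hölder's inequality $\Omega^c$ contributes at most $C\|\Phi\|_3^2\operatorname{pr}(\Omega^c)^{1/3}$. This proves (29).

For $\nu=0$ or $\nu=\mathbb E|x|^2$, consider the following relative of John's sphericity statistic [5]:
$$T=\frac1{Nm}\sum_{a\ne b}\Big\{(z_a\cdot z_b)^2-\frac{m+\nu}{m^2}|z_a|^2|z_b|^2\Big\}.$$
Its conditional mean is
$$\mathbb E(T\mid x)=(N-1)(|x|^2-\nu)/m.\tag{30}$$
Given $x$, a summand has variance $O(m^2)$, and its conditional mean given $z_a$ has variance
$$2\operatorname{Tr}\big[\{(I+X)(X-\nu I/m)\}^2\big]=O(m\eta^2).$$
Summands with no common index are conditionally independent, so $\operatorname{var}(T\mid x)\le C(1+\eta^2/\varepsilon)$.

For gaussian polynomials of degree four, the $L^4$ norm is at most an absolute multiple of the $L^2$ norm [4, Chapter 5]. Using this conditionally, and applying (10) to (30), we obtain
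$$\|T-\mathbb ET\|_4\le C.\tag{31}$$
Similarly $Y=(Nm)^{-1}\sum|z_a|^2$ satisfies $\|Y-1\|_4\le Cn^{-1/2}$.

The ratio $T/Y^2$ depends only on shape. Let $F$ be this ratio truncated at $\pm K$. It differs from the truncation of $T$ by at most $CK|Y-1|$. Hence, whenever $\|T\|_4\le C$,
$$\|T-F\|_3\le\tau=C(K^{-1/3}+Kn^{-1/2}).\tag{32}$$

Take $\nu=\mathbb E|x|^2$, so that $\mathbb ET=0$. From (13), (30), and (29) applied to $T-F$, we get
$$\operatorname{sd}\mathbb E(F\mid x)\ge(c-C\tau)\varepsilon\qquad(n\ge n_0).$$
Fix $K$ large. Then (28) and (9) give $\delta(m,k)\ge c\varepsilon^2$ for all $n$ beyond some absolute bound.

Only finitely many pairs $(m,k)$ remain. For these, provided $k\ge6$, use two disjoint triads and the exact mixture of Theorem 1, and let $F$ be the squared cosine of the angle between $z_1$ and $z_2$. Its conditional mean is continuous in $v\ne0$. It equals $1/m$ when all the $u_j$ vanish, and $1/(m-2)$ when one of them is $1$ and the others vanish. Both points lie in the support of (4), so the conditional mean has positive variance. The argument for (28) then gives $\delta(m,k)>0$. We have established

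**THEOREM 3.** *If $m\ge3$ and $k\ge\max(m+1,6)$, then every generator $\mu$ satisfies*
$$\|\mu_*^k-\tilde\omega^k\|\ge c\,(m/k)^2.$$
*In particular, for these $m$ and $k$ no generator induces the volume measure.*

The same tools measure the error of the isotropic generator. Now take $N=n$. For a shape-function bounded by $1$, integration of (18) from $0$ to $x$ gives $|g(x)-g(0)|\le Cn\eta^2$ on $\Omega$, and this bound is trivial off $\Omega$. Therefore $\|\gamma_*^k-\omega\|\le Cm^2/n$.

For the reverse inequality take $\nu=0$. Then $T$ has mean zero under $\gamma$, while under the mixture it has mean $T_*\asymp m^2/n$, by (13). The bound (31) holds in both cases. If $m^2/n$ exceeds a large constant $C_1$, then so does $n$, and Chebyshev's inequality shows that the two probabilities of the event $T/Y^2>T_*/2$ differ by at least $\frac12$.

If $m^2/n\le C_1$, then (32) holds uniformly for the mixtures with covariance $I+sX$, $0\le s\le1$. Integrate (18) on $\Omega$ for $\Phi=T-F$, and use Hölder's inequality on $\Omega^c$. We find that the means of $T-F$ at $s=0$ and $s=1$ differ by at most $C\tau m^2/n$. For fixed large $K$ and all large $n$, the two means of $F$ therefore differ by at least $cm^2/n$.

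For the finitely many remaining pairs it suffices to note that the density (2) is not constant. Together with (9), this gives

**THEOREM 4.** *For $m\ge3$ and $k\ge m+1$ we have $\|\gamma_*^k-\tilde\omega^k\|\asymp\min(1,m^2/k)$.*

## 6. The exceptional case $m=3$

In three dimensions (22) prevented us from matching the third moment with a gaussian generator. We now show that no other generator avoids this obstacle. The method is to extract from the shape some data whose law depends on $\mu$ only through a $3\times3$ matrix.

Let $N=\lfloor k/2\rfloor$. Given a shape, take a representative $(P_1,\dots,P_k)$ in uniformly random orientation, and let $U_a$ be the unit vector along $P_{2a}-P_{2a-1}$ for $a\le N$. Then draw unit vectors $\xi_a$ independently, with densities $3(U_a\cdot\xi)^2$ relative to the uniform law on $S^2$. This randomisation cannot increase total variation.

If the shape has law $\mu_*^k$, the joint density of the $\xi_a$ is
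$$L_M=\int_{\mathrm{SO}(3)}\prod_{a=1}^N(1+\xi_a'RMR'\xi_a)\,dR,\qquad M=3\,\mathbb E(UU')-I,\tag{33}$$
where $U$ is the direction of the difference of two independent points drawn from $\mu$. The matrix $M$ is symmetric and trace-free, and so
$$|\operatorname{Tr}M^3|\le\kappa_3(\operatorname{Tr}M^2)^{3/2}.\tag{34}$$

Under $\omega$ the density is $\mathbb EL_{M(x)}$, where $M(x)$ belongs to $N(0,I+X)$. A first-order expansion gives $M(x)=\frac35X+O(|x|^2)$. Put $A_j=\mathbb E\operatorname{Tr}M(x)^j$. By (8), (11) and (22), $N^2A_2$ has a positive limit, and
$$A_3^2/(\kappa_3^2A_2^3)\to49/15>1.\tag{35}$$

Expand the product in (33). The terms belonging to different subsets of $\{1,\dots,N\}$ are orthogonal, since each has mean zero in each of its variables. Writing $\zeta=N\operatorname{Tr}M^2$, we see that the part of degree $j$ in $M$ has squared $L^2$ norm at most $\zeta^j/j!$. Each part is an invariant polynomial in the trace-free matrix $M$. Consequently
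$$L_M=1+H_2\operatorname{Tr}M^2+H_3\operatorname{Tr}M^3+\mathcal R_M,\qquad\|\mathcal R_M\|_1\le C\zeta^2.$$
For $\zeta\le1$ the last bound comes from summing the series, and for $\zeta>1$ it follows from $\|L_M\|_1=1$.

Here $H_j$ is the sum, over $j$-element subsets, of a fixed continuous kernel $h_j$ with mean zero in each variable. These kernels are not zero, for $h_2(\xi,\xi)=2/15$ and $h_3(\xi,\xi,\xi)=8/105$. Thus $\|H_j\|_2\asymp N^{j/2}$. Also $\|H_j\|_4\le CN^{j/2}$, because in a non-vanishing term of the fourth moment each index occurs at least twice.

Now use the orthogonality of $H_2$ and $H_3$, and the inequality $\|f\|_1\ge\|f\|_2^3/\|f\|_4^2$. With $\Delta=\|\mu_*^k-\omega\|$ we obtain
$$N|\operatorname{Tr}M^2-A_2|+N^{3/2}|\operatorname{Tr}M^3-A_3|\le C(\Delta+\zeta^2+N^{-2}).\tag{36}$$

Suppose that $\Delta=o(N^{-3/2})$ for some sequence of generators with $k\to\infty$. The marginal density of $(\xi_1,\xi_2)$ is exactly $1+h_2\operatorname{Tr}M^2$. So $|\operatorname{Tr}M^2-A_2|\le C\Delta$, and $\zeta\to0$. Then (36) gives $\zeta\le C/N+C\zeta^2$, whence $\zeta=O(1/N)$. A second use of (36) yields
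$$\operatorname{Tr}M^2=A_2+o(N^{-2}),\qquad\operatorname{Tr}M^3=A_3+o(N^{-3}),$$
which is incompatible with (34) and (35).

Hence, by (9), $\liminf k^{3/2}\delta(3,k)>0$. Theorem 3 shows that $\delta(3,k)>0$ for each $k\ge6$, and so we arrive at

**THEOREM 5.** *For $k\ge6$, every generator $\mu$ on $\mathbb R^3$ satisfies $\|\mu_*^k-\tilde\omega^k\|\ge ck^{-3/2}$.*

Theorems 2 to 5 together give (1).

## References

1. S. AIDA and D. STROOCK, 'Moment estimates derived from Poincaré and logarithmic Sobolev inequalities', *Math. Res. Lett.*, 1 (1994), 75–86.
2. D. BAKRY and M. ÉMERY, 'Diffusions hypercontractives', *Séminaire de probabilités XIX*, Lecture Notes in Math. 1123 (Springer, 1985), pp. 177–206.
3. S. BUBECK, J. DING, R. ELDAN and M. Z. RÁCZ, 'Testing for high-dimensional geometry in random graphs', *Random Structures Algorithms*, 49 (2016), 503–532.
4. S. JANSON, *Gaussian Hilbert spaces* (Cambridge University Press, 1997).
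5. S. JOHN, 'Some optimal multivariate tests', *Biometrika*, 58 (1971), 123–127.
6. D. G. KENDALL, 'Shape manifolds, procrustean metrics, and complex projective spaces', *Bull. London Math. Soc.*, 16 (1984), 81–121.
7. D. G. KENDALL, D. BARDEN, T. K. CARNE and H. LE, *Shape and shape theory* (Wiley, 1999).
8. H. LE and D. G. KENDALL, 'The Riemannian structure of Euclidean shape spaces: a novel environment for statistics', *Ann. Statist.*, 21 (1993), 1225–1271.
9. O. LEPSKI, A. NEMIROVSKI and V. SPOKOINY, 'On estimation of the $L_r$ norm of a regression function', *Probab. Theory Related Fields*, 113 (1999), 221–253.
10. A. S. LEWIS and H. S. SENDOV, 'Twice differentiable spectral functions', *SIAM J. Matrix Anal. Appl.*, 23 (2001), 368–386.
11. V. A. OSIPOV, H.-J. SOMMERS and K. ŻYCZKOWSKI, 'Random Bures mixed states and the distribution of their purity', *J. Phys. A*, 43 (2010), 055302; arXiv:0909.5094.
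12. C. G. SMALL, 'Characterization of type from maximal invariant spectra', *Ann. Statist.*, 11 (1983), 979–983.
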